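\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\bw}{\bm{w}}
\newcommand{\one}{\bm{1}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mtp}{MTP$_2$}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\kfwe}{k\mbox{-}\mathrm{FWER}}
\newcommand{\gfdp}{\gamma\mbox{-}\mathrm{FDP}}

\title{\bf\Large The Sharp Benjamini--Yekutieli Constant for Sequential Tests with Totally Positive Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
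Sequential stepup and stepdown procedures are usually calibrated for the worst possible dependence between data streams. We determine the calibration needed under positive regression dependence, when each null stream's statistics are totally positive (\mtp) over time. The main example is one-sided testing of nonnegatively correlated Gaussian streams. For arbitrary nested rejection boundaries with finitely many looks, we give a formula for the smallest constant that, multiplied by the number of true nulls, bounds the FDR. The formula involves only rectangle probabilities for a single stream. It comes from an extremal principle: the least favorable way for the other streams to act on a given one is to attach a fixed rank to each look. The same principle gives upper bounds on the $k$-FWER and $\gamma$-FDP, and all the bounds remain valid with early acceptance. For the one-sided Gaussian Pocock and O'Brien--Fleming tests with equal groups, the fixed sample FDR bound holds for every number of streams if and only if there are at most two looks. For the O'Brien--Fleming test, the largest inflation of that bound over all numbers of streams and all schedules of looks is a factor $1+\alpha^{1+o(1)}$ as $\alpha\to0$. With other boundaries, the uncorrected procedure can have FDR arbitrarily close to one on equicorrelated Gaussian data.
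\end{abstract}

\section{Introduction and Summary}

Fixed sample multiple testing offers two kinds of guarantee. If nothing is assumed about dependence, the natural step values of a stepup procedure must be divided by a sizable constant. This is a harmonic sum for the false discovery rate (FDR), and one of the constants of Romano and Shaikh (2006) for the $k$-FWER and $\gamma$-FDP of Lehmann and Romano (2005). Under positive dependence no division is needed. Sarkar (1998) proved this for Simes' test, and hence for Hochberg's (1988) procedure. Benjamini and Yekutieli (2001) proved that the procedure of Benjamini and Hochberg (1995) satisfies
\begin{equation}\label{BY}
\fdr\le J_0\alpha/J
\end{equation}
when $J_0$ of the $J$ null hypotheses are true. For generalized error rates see Sarkar (2008) and Guo, He, and Sarkar (2014). Much of the everyday use of stepup procedures rests on this second kind of guarantee.

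For sequential data, guarantees of the first kind were given by Bartroff (2018) for the $k$-FWER and $\gamma$-FDP, and by Bartroff and Song (2020) and Hankin and Bartroff (2024) for the FDR. Bartroff (2018) singled out positively correlated streams as the likely area of application. He found his procedures very conservative there, and asked what assumptions on the joint distribution could gain.

Earlier work on the second kind of guarantee concerns particular constructions. Sarkar, Chen, He, and Guo (2019) control the FDR by dividing $\alpha$ among the stages. Tamhane, Xi, and Gou (2021) propose a group sequential Hochberg procedure, prove its validity in a special case, and otherwise study it by simulation. Tests calibrated by martingale inequalities can be treated through e-values (Wang and Ramdas, 2022), and the preprint arXiv:2612.26661 examines when Simes' test needs a correction in that setting. De Heide (2026) shows that positive dependence at each fixed time need not survive stopping. To our knowledge, no sharp bound was available for general boundaries, or for the Pocock (1977) and O'Brien--Fleming (1979) boundaries that Bartroff (2018) uses for group sequential testing.

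The purpose of this paper is to find that bound. The obstacle is that a sequential test can reject at several looks, and tests of different levels may favor different looks. The other streams can exploit this by offering a given stream one level at an early look and another level later. Positive dependence does not prevent this. Our main result, Theorem~\ref{thm:ext}, says that nothing worse can happen, provided the stream's own statistics are \mtp. A maximization over all positively dependent joint distributions thereby reduces to choosing one rank for each look.

This yields bounds on the FDR, $k$-FWER, and $\gamma$-FDP for any nested boundaries, and the FDR bound is attained. For the usual step values the bounds are the fixed sample ones multiplied by a constant $K(\alpha)$ that does not depend on $J$. For the one-sided Gaussian O'Brien--Fleming test we show that
\begin{itemize}
\item with one interim look, $K(\alpha)=1$ if and only if that look comes at or after half of the total information;
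\item with three equally spaced looks, $1<K(.025)<1.014$;
\item the supremum of $K(\alpha)$ over all schedules is $1+\alpha^{1+o(1)}$ as $\alpha\to0$.
\end{itemize}

Section~\ref{sec:setup} gives the setup and Section~\ref{sec:main} the general results. Section~\ref{sec:imp} applies them to standard step values and boundaries, and Section~\ref{sec:conc} discusses their scope. The proofs are collected in Section~\ref{sec:proofs}.

\section{Setup}\label{sec:setup}

\subsection{Data Streams, Hypotheses, and Error Metrics}

Write $[J]=\{1,\ldots,J\}$. There are $J$ data streams with null hypotheses $H^{(1)},\ldots,H^{(J)}$, examined at looks $n\in[g]$. We take $g$ finite except in Remark~\ref{rem:ext}. The statistic for $H^{(j)}$ at look $n$ is $\Lambda^{(j)}(n)$. It is regarded as defined even if the stream has already been stopped, and $\Lambda$ denotes the whole array. The true nulls are indexed by $\mT$, and $J_0=|\mT|$. The marginal distributions of the other streams are unrestricted.

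If $R$ hypotheses are rejected and $V$ of them are true, then for $k\in[J]$ and $\gamma\in[0,1)$,
\[
\fdr=E(V/R),\qquad \kfwe=P(V\ge k),\qquad \gfdp=P(V>\gamma R).
\]
Throughout, a ratio with denominator zero is zero, as is the maximum of an empty set of ranks or levels. Vectors are ordered coordinatewise. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\oP=1-\Phi$.

\subsection{Critical Values and Procedures}

Each stream has possibly infinite critical values
\[
A_1^{(j)}(n)\le\cdots\le A_J^{(j)}(n)<B_J^{(j)}(n)\le\cdots\le B_1^{(j)}(n).
\]
We use the generic procedures of Bartroff (2018), written here one look at a time. Let $\mR_n$ and $\mC_n$ index the hypotheses rejected and accepted through look $n$, with $\mR_0=\mC_0=\emptyset$. At look $n$ put
\[
\mR(w)=\mR_{n-1}\cup\{j\notin\mC_{n-1}:\Lambda^{(j)}(n)\ge B_w^{(j)}(n)\},\qquad w\in[J].
\]
The \emph{stepup} procedure finds the largest $w$ with $|\mR(w)|\ge w$. The \emph{stepdown} procedure finds the largest $w$ with $|\mR(w')|\ge w'$ for all $w'\le w$. In either case $\mR_n=\mR(w)$, or $\mR_n=\emptyset$ if there is no such $w$. The set $\mC_n$ is formed symmetrically from the events $\Lambda^{(j)}(n)\le A_w^{(j)}(n)$. The final rejection set is $\mR_g$. A procedure is \emph{rejective} if all its lower critical values are $-\infty$.

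\subsection{Positive Dependence}

A random vector is \emph{\mtp} if it has a density $\pi$, with respect to a product measure, satisfying $\pi(y)\pi(z)\le\pi(y\wedge z)\pi(y\vee z)$. Our assumption is the condition of Benjamini and Yekutieli (2001) with a sample path in place of a single statistic.

\medskip
\noindent\textbf{Condition (PD).} For each $j\in\mT$ there is an \mtp\ vector $Z^{(j)}=(Z^{(j)}(n))_{n\in[g]}$ such that $\Lambda^{(j)}(n)\le Z^{(j)}(n)$ for all $n$, and $E[\psi(\Lambda)\mid Z^{(j)}=z]$ is nondecreasing in $z$ for every bounded nondecreasing measurable $\psi$.
\medskip

One should think of $Z^{(j)}$ as the statistics at the boundary of $H^{(j)}$. Their distribution is the one used to compute critical values.

\medskip
\noindent\textbf{Example 1.} Let the vectors of observations from the $J$ streams be i.i.d.\ over time and $N(\theta,\Sigma)$, with all $\Sigma_{ij}\ge0$ and $\Sigma_{jj}>0$. Let $H^{(j)}$ be $\theta_j\le0$, and let $\Lambda^{(j)}(n)$ be a strictly increasing function of the partial sum $S_n^{(j)}$ at look $n$. Take $Z^{(j)}(n)$ to be the same function of $S_n^{(j)}-ES_n^{(j)}$. The density of a Gaussian random walk is a product of \mtp\ factors, and the paths $S^{(i)}-(\Sigma_{ij}/\Sigma_{jj})S^{(j)}$, $i\in[J]$, are jointly independent of $S^{(j)}$. Hence (PD) holds, and the correlations need not be known. This covers Gaussian multi-arm trials with a shared control and the known-variance simulation model of Bartroff (2018).

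\medskip
\noindent\textbf{Example 2.} If the streams are independent, (PD) holds with $Z^{(j)}=\Lambda^{(j)}$ whenever the null paths are \mtp. This includes random walks with log-concave increments, such as binomial and Poisson sums.

\section{Error Control under Positive Dependence}\label{sec:main}

\subsection{An Extremal Principle}

Fix one stream and drop its superscript. Given ranks $\bw=(w_1,\ldots,w_g)\in[J]^g$, one for each look, define
\[
W_{\bw}=\max\{w_n: Z(n)\ge B_{w_n}(n)\}.
\]
For weights $c_1\ge\cdots\ge c_J\ge0$, with $c_0=0$, define
\begin{equation}\label{kappa}
\kappa(c)=\max_{\bw\in[J]^g}E\,c_{W_{\bw}}.
\end{equation}
Since $\{W_{\bw}\le v\}$ is the event that $Z(n)<B_{w_n}(n)$ for all $n$ with $w_n>v$, only rectangle probabilities enter \eqref{kappa}.

\begin{theorem}\label{thm:ext}
Let $Z$ be \mtp. Let $R$ take values in $\{0,\ldots,J\}$, and suppose $P(R\ge v\mid Z=z)$ is nondecreasing in $z$ for each $v$. Then
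\begin{equation}\label{ext}
E\left[c_R\,\one\{R\ge1\mbox{ and }Z(n)\ge B_R(n)\mbox{ for some }n\}\right]\le\kappa(c).
\end{equation}
Equality holds for $R=W_{\bw}$ when $\bw$ attains the maximum in \eqref{kappa}.
\end{theorem}

\begin{remark}
For $g=1$ the bound is $\max_w c_wP(Z\ge B_w)$. This is the inequality behind \eqref{BY}, isolated by Blanchard and Roquain (2008).
\end{remark}

\subsection{Bounds on the FDR, $k$-FWER, and $\gamma$-FDP}

Let $\kappa^{(j)}$ denote \eqref{kappa} computed from $Z^{(j)}$ and the critical values $B_w^{(j)}(n)$.

\begin{theorem}\label{thm:err}
Under (PD), for both the stepup and the stepdown procedure, each of the $\fdr$, $\kfwe$, and $\gfdp$ is at most $\sum_{j\in\mT}\kappa^{(j)}(c)$, where respectively
\begin{equation}\label{weights}
c_w=\frac1w,\qquad c_w=\frac1{k\vee(w-J+J_0)},\qquad c_w=\frac1{(\lfloor\gamma w\rfloor+1)\vee(w-J+J_0)}.
\end{equation}
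\end{theorem}

\begin{remark}\label{rem:ext}
(A) The proofs of the $k$-FWER and $\gamma$-FDP bounds use (PD) only for functions of the true null streams. They also allow streams to be dropped, or the study to be ended, by any data-dependent rule.

(B) For open-ended sampling, assume (PD) for every finite $g$ and replace $\kappa^{(j)}$ by its supremum over $g$. The bounds persist by dominated convergence, since $\mR_n$ is eventually constant.

(C) Applying the theorem to $-\Lambda$ bounds the three type~II error rates simultaneously with the type~I rates. This requires the mirror image of (PD) for the false nulls, and counts only acceptances caused by crossing a lower boundary. The mirror condition holds in Example~1 for alternatives $\theta_j\ge\delta$.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $Z$ be \mtp, and let all streams use the same finite upper critical values. Fix $\bw\in[J]^g$ and $1\le J_0\le\min_nw_n$.
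\begin{enumerate}
\item There is a joint distribution satisfying (PD), with $J_0$ true nulls whose statistics are each distributed as $Z$, under which the rejective stepup procedure has $\fdr=J_0E(1/W_{\bw})$. If $J_0=1$, so does the rejective stepdown procedure.
\item If $J_0=1$, $w_1\ge\cdots\ge w_g$, and $B_w(n)$ is strictly decreasing in $w$, then the stepup procedure attains this value with independent streams.
\end{enumerate}
Consequently, for either rejective procedure, $\max_{\bw}E(1/W_{\bw})$ is the smallest constant $C$ such that $\fdr\le CJ_0$ whenever (PD) holds with every $Z^{(j)}$ distributed as $Z$.
\end{theorem}

The distributions in Theorem~\ref{thm:sharp} use specially constructed false streams. The next result shows that the boundaries matter even in the most standard model.

\begin{theorem}\label{thm:fail}
Fix $\rho,\alpha,\eps\in(0,1)$. In Example~1 take $\theta=0$, unit variances, and all correlations equal to $\rho$. There exist $J$, a finite schedule of looks, and common critical values with
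\[
P(\Lambda^{(j)}(n)\ge B_w(n)\mbox{ for some }n)\le w\alpha/J\quad\mbox{for all }w\in[J],
\]
for which the rejective stepup procedure has $\fdr>1-\eps$.
\end{theorem}

\section{Implementation}\label{sec:imp}

\subsection{Standard Step Values}

Suppose for simplicity that all $Z^{(j)}$ are distributed as $Z$. Let $b(u,n)$, nonincreasing in $u$, be the boundary of a single sequential test of nominal level $u$. Given step values $\alpha_1\le\cdots\le\alpha_J$, we use $B_w^{(j)}(n)=b(\alpha_w,n)$. Define
\begin{equation}\label{K}
K(\alpha)=\sup_{u_1,\ldots,u_g\in(0,\alpha]}E(1/U),\qquad U=\max\{u_n:Z(n)\ge b(u_n,n)\}.
\end{equation}
This is a maximization in $g$ variables, and $J$ does not appear in it.

\begin{corollary}\label{cor}
Under (PD), the stepup and stepdown procedures satisfy
\begin{align*}
\fdr&\le K(\alpha)J_0\alpha/J&&\mbox{if }\alpha_w=w\alpha/J,\\
\kfwe&\le K(\alpha)\alpha&&\mbox{if }\alpha_w=k\alpha/\{J-(w-k)^+\},\\
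\gfdp&\le K(\alpha)\alpha&&\mbox{if }\alpha_w=(\lfloor\gamma w\rfloor+1)\alpha/(J+\lfloor\gamma w\rfloor+1-w).
\end{align*}
Suppose also that $Z$ has continuous marginal distributions and $b$ is finite and continuous in $u$. Then for each $K'<K(\alpha)$ there is $p>0$ with the following property. For all large $J$ and all $1\le J_0\le pJ$, some distribution satisfying (PD) gives the rejective stepup procedure with $\alpha_w=w\alpha/J$ an FDR above $K'J_0\alpha/J$.
\end{corollary}

Since $K$ is nondecreasing, using $\alpha/\{K(\alpha)\vee1\}$ in place of $\alpha$ gives control at level $\alpha$. Thus $K(\alpha)$ replaces the harmonic sum and the Romano--Shaikh constants. The stepup procedure with $k=1$ is a group sequential Hochberg procedure.

\begin{remark}
If $Z$ is a log-likelihood ratio process under the null and $b(u,n)=\log(1/u)$, then $1/U\le e^{Z(n)}$ at the first crossing. Optional stopping gives $K(\alpha)\le1$, in agreement with e-value theory. For tests whose levels are exact, taking all $u_n$ equal gives $K(\alpha)\ge1$.
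\end{remark}

\subsection{When No Correction Is Needed}

Now suppose the statistics are scaled so that the boundaries are constant in $n$. For $N\subseteq[g]$ let
\[
M_N=\max_{n\in N}Z(n),\qquad \oF_N(x)=P(M_N\ge x),
\]
with $M_\emptyset=-\infty$. Let $f_N(x)$ be the sum over $n\in N$ of the $n$th partial derivative of the distribution function of $Z$ at $(x,\ldots,x)$. We omit the subscript when $N=[g]$, so that $f$ is the density of $M$ and $h=f/\oF$ is its hazard rate. The exact level-$u$ test has $b(u,n)=x_u$, where $\oF(x_u)=u$. Put
\[
\Delta(x)=\max_{N\subseteq[g]}\frac{f_N(x)-h(x)\oF_N(x)}{\oF(x)}\ \ge0.
\]

\begin{theorem}\label{thm:crit}
Let $Z$ be \mtp. Suppose that $Z$ and its subvectors have continuously differentiable distribution functions, and that $\oF$ is strictly decreasing. Then
\[
1\le K(\alpha)\le1+\int_{x_\alpha}^\infty\Delta(x)\,dx,
\]
and $K(\alpha)=1$ if and only if $\Delta$ vanishes on $[x_\alpha,\infty)$.
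\end{theorem}

When $f(x)>0$, the condition $\Delta(x)=0$ says that for every set $N$ of looks,
\[
P(\mbox{the maximum is attained in }N\mid M=x)\le P(M_N\ge x\mid M\ge x).
\]

\subsection{Group Sequential Testing}

Let $S(t)$ be standard Brownian motion and let $0<t_1<\cdots<t_g=1$ be the information fractions. In Example~1 the one-sided Pocock test has $Z(n)=S(t_n)/\sqrt{t_n}$, and the one-sided O'Brien--Fleming test has $Z(n)=S(t_n)$. Both use the exact constant boundary $x_u$.

\begin{theorem}\label{thm:class}
Let $0<\alpha\le1/2$.
\begin{enumerate}
\item If $g=2$, the Pocock test has $K(\alpha)=1$, and the O'Brien--Fleming test has $K(\alpha)=1$ if and only if $t_1\ge1/2$.
\item If $g\ge3$ and $t_n=n/g$, both tests have $K(\alpha)>1$.
\item If $g=3$ and $t_n=n/3$, the O'Brien--Fleming test has $K(\alpha)\le1+\oP(\sqrt3z_\alpha)/\alpha$, where $\oP(z_\alpha)=\alpha$. In particular $K(.025)<1.014$.
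\end{enumerate}
\end{theorem}

\begin{remark}
Wherever this theorem asserts $K(\alpha)>1$, the proof finds $E(1/U)>1$ with $u_1>u_2=\cdots=u_g$. By Part~2 of Theorem~\ref{thm:sharp}, \eqref{BY} then fails for large $J$ even with independent streams. The independence statement in Bartroff and Song (2020, Theorem~4.1 of the arXiv version) asserts \eqref{BY} for arbitrary valid boundaries, and so needs a correction factor.
\end{remark}

Although the O'Brien--Fleming test can violate \eqref{BY}, no choice of schedule makes the violation large at small levels.

\begin{theorem}\label{thm:OF}
Let $K^*(\alpha)$ be the supremum of $K(\alpha)$ for the one-sided O'Brien--Fleming test over all $g$ and $t_1,\ldots,t_g$. Then
\[
K^*(\alpha)=1+\alpha^{1+o(1)}\quad\mbox{as }\alpha\to0.
\]
Hence, in Example~1 with these boundaries, each error rate in Corollary~\ref{cor} is at most $\alpha+\alpha^{2+o(1)}$, uniformly in $J$, the means, the nonnegative correlations, and the schedule.
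\end{theorem}

\section{Conclusions and Discussion}\label{sec:conc}

Under (PD), the fixed sample step values for positive dependence can be used sequentially after a correction computed from the single-stream design alone. No correction is needed for a two-look Pocock design, or for a two-look O'Brien--Fleming design whose interim look is in the second half of the trial. In those cases the stepup procedure can use the $k$-FWER step values that the arbitrary dependence theory allows only for the stepdown procedure.

Several limits should be noted. Sharpness is proved for the constant in the FDR bound of the rejective procedures. It is not proved for the two tail probabilities, or for every value of $J_0$. The bounds take no credit for early acceptance. We do not claim (PD) for two-sided tests on correlated streams or for $t$-statistics. Finally, Theorem~\ref{thm:OF} is asymptotic and its proof gives no useful number at conventional levels. For a design not covered by Theorem~\ref{thm:class}, one should evaluate \eqref{kappa} or \eqref{K}.

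\section{Proofs and Auxiliary Results}\label{sec:proofs}

We use two results from Karlin and Rinott (1980).
\begin{itemize}
\item[(KR1)] Products and marginals of \mtp\ functions are \mtp. An \mtp\ vector remains \mtp\ if every coordinate is transformed by a nondecreasing function, or every coordinate by a nonincreasing one.
\item[(KR2)] If two densities satisfy $\pi_1(y)\pi_2(z)\le\pi_1(y\wedge z)\pi_2(y\vee z)$, then every bounded nondecreasing function has at least as large a mean under $\pi_2$ as under $\pi_1$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:ext}}

The equality statement is immediate. For the inequality, we bound the left side of \eqref{ext} by a linear functional of an increasing set, and then show that an orthant maximizes this functional. The last step resamples one coordinate at a time, a device borrowed from Holley's (1974) proof of the FKG inequality.

\medskip
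\noindent\emph{Step 1: Reduction to a finite lattice.}
Let $Q_n$ be the smallest $w\in[J]$ with $Z(n)\ge B_w(n)$, or $J+1$ if there is none. Then $Q\in[J+1]^g$ is \mtp\ by (KR1), and $Z(n)\ge B_w(n)$ is equivalent to $Q_n\le w$. In particular $W_{\bw}=\max\{w_n:Q_n\le w_n\}$.

If $q'\le q$ are in the support of $Q$, then (KR2) applies with $\pi_1$ and $\pi_2$ the densities of $Z$ given $Q=q$ and $Q=q'$. So $p_v(q)=P(R\ge v\mid Q=q)$ is nonincreasing in $q$ on the support. Extend it to $[J+1]^g$ as the maximum of $p_v(q')$ over support points $q'\ge q$, or zero if there are none. The extension is nonincreasing in both $q$ and $v$. Put $r_s(q)=|\{v\in[J]:p_v(q)>s\}|$. If $s$ is uniform on $(0,1)$ and independent of $Q$, then $(Q,r_s(Q))$ is distributed as $(Q,R)$. It therefore suffices to prove
\begin{equation}\label{finite}
E\left[c_{r(Q)}\one\{\min\nolimits_nQ_n\le r(Q)\}\right]\le\max_{\bw}E\,c_{W_{\bw}}
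\end{equation}
for each nonincreasing $r:[J+1]^g\to\{0,\ldots,J\}$.

Both sides of \eqref{finite} are continuous in the mass function $\pi$ of $Q$. The mass function proportional to $\sum_{q'}\pi(q')\exp(-\|q-q'\|^2/\eps)$ is strictly positive, is \mtp\ by (KR1), and tends to $\pi$ as $\eps\to0$. We may thus assume $\pi>0$.

\medskip
\noindent\emph{Step 2: Linearization.}
For $v\in[J]$ let $d_v=c_v-c_{v+1}\ge0$, where $c_{J+1}=0$, and let $q^{[v]}$ have coordinates $q_n\vee(v+1)$. For a function $\chi$ on the lattice define
\[
L(\chi)=\sum_{v=1}^Jd_v\,E\left[\chi(Q^{[v]})-\chi(Q)\right].
\]
The set $\mU_r=\{q:\min_nq_n>r(q)\}$ is increasing and contains the top point $(J+1,\ldots,J+1)$. If $v\ge r(q)$, then $q^{[v]}\in\mU_r$, because its coordinates all exceed $v\ge r(q)\ge r(q^{[v]})$. Hence
\[
c_{r(q)}\one\{q\notin\mU_r\}\le\sum_{v=1}^Jd_v\left[\one_{\mU_r}(q^{[v]})-\one_{\mU_r}(q)\right],
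\]
and the left side of \eqref{finite} is at most $L(\one_{\mU_r})$.

Next consider an orthant $\mU=\{q:q_n>w_n\mbox{ for all }n\}$ with $w_n\in\{0,\ldots,J\}$. Here $Q\notin\mU$ and $Q^{[v]}\in\mU$ hold together exactly when $1\le W_{\bw}\le v$. So $L(\one_\mU)=Ec_{W_{\bw}}$. Replacing each $w_n=0$ by $1$ can only change $W_{\bw}$ from $0$ to $1$, and therefore $L(\one_\mU)\le\kappa(c)$. It remains to show that some orthant maximizes $L(\one_\mU)$ among nonempty increasing sets $\mU$.

\medskip
\noindent\emph{Step 3: A largest maximizer is an orthant.}
Choose a maximizer $\mU$ of largest cardinality and put $\chi=\one_\mU$. Let $w_n$ be the largest $i$ such that the point with $n$th coordinate $i$ and all other coordinates $J+1$ lies outside $\mU$, or $0$ if there is none. Then $w_n\le J$, and
\begin{equation}\label{zero}
\chi(q)=0\quad\mbox{whenever }q_n\le w_n\mbox{ for some }n.
\end{equation}
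Let $I_n(a)=\{a\vee(w_n+1),\ldots,J+1\}$. We prove the following by downward induction on $a$.
\begin{quote}
$(P_a)$: For every $n$ and all values of the other coordinates, $\chi(q)$ is constant as $q_n$ ranges over $I_n(a)$.
\end{quote}
Statement $(P_{J+1})$ is trivial. Since $\mU$ contains the top point, $(P_1)$ and \eqref{zero} show that $\mU$ is an orthant.

Assume $(P_{a+1})$ for some $a\in[J]$, and fix $n$. If $w_n\ge a$, then $I_n(a)=I_n(a+1)$ and there is nothing to prove. Otherwise $I_n(a)$ is $I=\{a,\ldots,J+1\}$. Writing $q_{-n}$ for the other coordinates, define
\[
\chi'(q)=\begin{cases}E[\chi(Q)\mid Q_{-n}=q_{-n},\ Q_n\in I],&q_n\in I,\\ \chi(q),&q_n\notin I.\end{cases}
\]
By the \mtp\ property,
\begin{equation}\label{mono}
\mbox{the law of $Q_n$ given $Q_{-n}=q_{-n}$ and $Q_n\in I$ is stochastically nondecreasing in $q_{-n}$.}
\end{equation}
So $\chi'$ is nondecreasing in $q_{-n}$, and it is clearly nondecreasing in $q_n$. Also $E\chi'(Q)=E\chi(Q)$. We claim that
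\begin{equation}\label{gain}
E\chi'(Q^{[v]})\ge E\chi(Q^{[v]})\quad\mbox{for all }v\in[J].
\end{equation}

First let $v\ge a$, and put $y=q^{[v]}$, whose coordinates are all at least $a+1$. If $y_m\le w_m$ for some $m\ne n$, then $\chi(y_{-n},i)=0$ for all $i$ by \eqref{zero}. Otherwise $y_m\in I_m(a+1)$ for all $m\ne n$, and by $(P_{a+1})$ these coordinates can be raised to $J+1$ without changing $\chi$. Since $a>w_n$, this gives $\chi(y_{-n},i)=1$ for all $i\in I$. In both cases $\chi'(y)=\chi(y)$. Taking $v=J$ shows in particular that $\chi'=1$ at the top point.

Now let $v<a$. If $Q_n\notin I$, the $n$th coordinate of $Q^{[v]}$ is either outside $I$ or equal to $\min I$, so $\chi'(Q^{[v]})\ge\chi(Q^{[v]})$. If instead we condition on $Q_n\in I$ and $Q_{-n}=q_{-n}$, then $Q^{[v]}=(y_{-n},Q_n)$ for a fixed $y_{-n}\ge q_{-n}$. By \eqref{mono},
\begin{align*}
\chi'(Q^{[v]})&=E[\chi(y_{-n},Q_n)\mid Q_{-n}=y_{-n},\ Q_n\in I]\\
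&\ge E[\chi(y_{-n},Q_n)\mid Q_{-n}=q_{-n},\ Q_n\in I],
\end{align*}
and the last expression is the conditional mean of $\chi(Q^{[v]})$. This proves \eqref{gain}.

It follows that
\[
L(\chi)\le L(\chi')=\int_0^1L(\one\{\chi'>s\})\,ds.
\]
Each set $\{\chi'>s\}$ with $0<s<1$ is nonempty and increasing, so almost all of them are maximizers. For small $s$ this set is $\{\chi'>0\}$, which contains $\mU$ because $\pi>0$. By the choice of $\mU$ the two sets are equal. Thus if $\chi(q_{-n},i)=1$ for one $i\in I$, the same is true for every $i\in I$. This proves $(P_a)$ and the theorem. \qed

\subsection{Proofs of the Other Results in Section~\ref{sec:main}}

\begin{lemma}\label{lem:proc}
For both procedures, $R=|\mR_g|$ is a nondecreasing function of $\Lambda$, and each $j\in\mR_g$ satisfies $\Lambda^{(j)}(n)\ge B_R^{(j)}(n)$ for some $n$.
\end{lemma}

\begin{proof}
Let $\Lambda\le\Lambda'$, and suppose inductively that $\mR_{n-1}\subseteq\mR'_{n-1}$ and $\mC_{n-1}\supseteq\mC'_{n-1}$. Then $\mR(w)\subseteq\mR'(w)$ for all $w$. The rank selected under $\Lambda'$ is therefore at least that selected under $\Lambda$. As $\mR(w)$ increases with $w$, we get $\mR_n\subseteq\mR'_n$. Symmetrically $\mC_n\supseteq\mC'_n$. For the second claim, a hypothesis rejected at look $n$ has crossed $B_w^{(j)}(n)$ for some $w\le|\mR_n|\le R$.
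\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
Let $N_w$ be the number of $j\in\mT$ with $\Lambda^{(j)}(n)\ge B_w^{(j)}(n)$ for some $n$, and put $N_0=0$. Suppose $R'\in\{0,\ldots,J\}$ is a nondecreasing function of $\Lambda$. By (PD), Theorem~\ref{thm:ext} applies to $R'$ and each $Z^{(j)}$. Since $\Lambda^{(j)}\le Z^{(j)}$, summing over $j\in\mT$ gives
\begin{equation}\label{sum}
E(c_{R'}N_{R'})\le\sum_{j\in\mT}\kappa^{(j)}(c).
\end{equation}
By Lemma~\ref{lem:proc} we have $V\le N_R$ and may take $R'=R$. This proves the FDR bound.

For the other two bounds we count as in Romano and Shaikh (2006). Always $V\ge R-J+J_0$. So on the error event in question, $R\ge1$ and $c_RN_R\ge c_RV\ge1$. Let $R'=\max\{w\in[J]:c_wN_w\ge1\}$, a nondecreasing function of the true null statistics. The indicator of the error event is at most $\one\{R'\ge1\}\le c_{R'}N_{R'}$, and \eqref{sum} applies.
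\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Call look $n$ a \emph{success} if $Z(n)\ge B_{w_n}(n)$. Let $\Lambda^{(j)}=Z$ for $j\le J_0$. For $j>J_0$, let $\Lambda^{(j)}(n)=B_1(n)$ if $j\le w_n$ and $n$ is a success, and $\Lambda^{(j)}(n)=B_J(n)-1$ otherwise. The array is a nondecreasing function of $Z$, so (PD) holds.

Before the first success nothing is rejected, since $\mR(w)$ is contained in $[J_0]$ and is empty for $w\le J_0\le w_n$. At a success, every $\mR(w)$ is contained in $\mR_{n-1}\cup[w_n]$, with equality for $w\ge w_n$. So this set becomes $\mR_n$. Later looks that are not successes add nothing. Hence $\mR_g=[W_{\bw}]$ and $V/R=J_0/W_{\bw}$. If $J_0=1$, then at a success every $\mR(w)$ contains $\{2,\ldots,w_n\}$, so the stepdown procedure makes the same rejections.

For Part~2, give the streams $j\ge2$ the nonrandom statistics $\Lambda^{(j)}(n)=B_{w_n}(n)$ if $j\le w_n$, and $B_J(n)-1$ otherwise. While nothing has been rejected, $|\mR(w)|\ge w$ holds for some $w$ exactly when $n$ is a success, and then $[w_n]$ is rejected. Since $w_n$ is nonincreasing, there are no later rejections and $R=W_{\bw}$.

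The final assertion follows from Theorem~\ref{thm:err} and Part~1 with $J_0=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
For $2\le i\le I$ define $y_i$ by $\oP(y_i)=2^{-i}$, and put
\[
x_i=\frac{y_i}{\sqrt{1-\rho}},\qquad v_i=\sqrt\rho\,x_i,\qquad g_i=\left\lfloor\frac{\alpha2^{-i-1}}{\oP(x_i)}\right\rfloor.
\]
Use standardized partial sums, with $g_i$ looks of type $i$. At such a look let $B_w=x_i$ if $w\ge2^{-i}J$, and $B_w=\infty$ otherwise. The probability that a stream ever crosses $B_w$ is at most $\sum_{i:\,2^{-i}\le w/J}\alpha2^{-i-1}\le w\alpha/J$.

Write $\Lambda^{(j)}(n)=\sqrt\rho\,Y_n+\sqrt{1-\rho}\,Y_n^{(j)}$ in terms of independent standardized Gaussian random walks. If $Y_n>v_i$ at a look of type $i$, each statistic exceeds $x_i$ with conditional probability greater than $\oP(y_i)=2^{-i}$. By the law of large numbers, a rejection then occurs by that look with conditional probability tending to one as $J\to\infty$.

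As the ratios of successive sample sizes tend to infinity, the finitely many $Y_n$ become independent. So for a suitable schedule and large $J$, the probability of no rejection is at most $\exp\{-\sum_{i\le I}g_i\oP(v_i)\}+\eps/2$. Since $x_i^2=y_i^2+v_i^2$,
\[
g_i\oP(v_i)\sim\frac{\alpha\oP(y_i)\oP(v_i)}{2\oP(x_i)}\sim\frac{\alpha}{2\sqrt{2\pi\rho}\,y_i},\qquad y_i\sim\sqrt{2i\log2}.
\]
The series diverges, so the exponential is below $\eps/2$ for large $I$. All nulls are true, and the FDR is therefore the probability of at least one rejection.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor} and Theorems~\ref{thm:crit} and \ref{thm:class}}

\begin{proof}[Proof of Corollary~\ref{cor}]
All three sequences of step values are nondecreasing and at most $\alpha$. With $u_n=\alpha_{w_n}$ we have $U=\alpha_{W_{\bw}}$ on $\{W_{\bw}\ge1\}$. Hence $\kappa(c)\le K(\alpha)\max_w\alpha_wc_w$, and for the FDR this maximum is $\alpha/J$.

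In the other two cases let $k_w$ be $k$ or $\lfloor\gamma w\rfloor+1$, and let $v=1/c_w$. Then $v\ge k_w$ and $J-w+v\ge J_0$, so
\[
\frac{k_w}{J-w+k_w}\le\frac{v}{J-w+v}\le\frac v{J_0}.
\]
The left side is $\alpha_w/\alpha$, except for the $k$-FWER with $w<k$, where $\alpha_w/\alpha=k/J\le v/J_0$ directly. Thus $\alpha_wc_w\le\alpha/J_0$, and Theorem~\ref{thm:err} gives the bounds.

Under the additional assumptions, $E(1/U)$ is continuous in $(u_1,\ldots,u_g)$ by dominated convergence. Choose levels with $E(1/U)>K'$ and set $w_n=\lceil Ju_n/\alpha\rceil$. Then $(J/\alpha)E(1/W_{\bw})\to E(1/U)$. Apply Theorem~\ref{thm:sharp}, taking $p=\min_nu_n/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Define
\[
\Psi_N(x,y)=\frac{\oF_N(x)}{\oF(x)}+\frac{P(M_N<x,\ M_{N^c}\ge y)}{\oF(y)}.
\]
For $x\le y$ this is $E(1/U)$ when the looks in $N$ have level $\oF(x)$ and the others have level $\oF(y)$. The function $\Psi_N$ is continuously differentiable, $\Psi_N(x,x)=1$, and
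\begin{equation}\label{deriv}
\partial_y\Psi_N(x,x)=\frac{-f_{N^c}+h(\oF-\oF_N)}{\oF}=\frac{f_N-h\oF_N}{\oF}.
\end{equation}
If $\Delta(x)>0$ for some $x\ge x_\alpha$, it follows that $K(\alpha)>1$.

For the upper bound, fix $u_1,\ldots,u_g$. Take a grid $y_0>\cdots>y_\ell=x_\alpha$ that contains all the $x_{u_n}$ and starts at the largest of them. The events $D_i=\{U\ge\oF(y_i)\}$ are increasing in $Z$; put $D_{\ell+1}=\emptyset$. On $D_i\setminus D_{i+1}$ we have $U=\oF(y_i)$ and $M\ge y_i$. Therefore
\begin{align*}
E(1/U)&=\sum_{i=0}^\ell P(D_i\setminus D_{i+1}\mid M\ge y_i)\\
&\le1+\sum_{i=1}^\ell\left[P(D_i\mid M\ge y_i)+P(D_i^c\mid M\ge y_{i-1})-1\right].
\end{align*}
Apply Theorem~\ref{thm:ext} with $J=2$, critical values $y_{i-1}$ and $y_i$, weights $1/\oF(y_{i-1})$ and $1/\oF(y_i)$, and $R=1+\one_{D_i}$. It bounds the $i$th bracket by $\max_N\Psi_N(y_i,y_{i-1})-1$. By \eqref{deriv} this is $\{\Delta(y_i)+o(1)\}(y_{i-1}-y_i)$, uniformly in $i$ as the mesh tends to zero. Since $\Delta$ is continuous and nonnegative, the integral bound follows, and with it the remaining implication.
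\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Here $x_\alpha\ge z_\alpha\ge0$, since $\oF\ge\oP$. Let $\lambda=\phi/\oP$. Recall that $\lambda$ is increasing, and that $\lambda(y)/y$ is decreasing on $(0,\infty)$ with limit $1$. Let $h_n$ be the hazard rate of $Z(n)$, and let $p_n(x)=P(M\le x\mid Z(n)=x)$. Then $f_{\{n\}}/\oF_{\{n\}}=p_nh_n$.

\emph{Cases with $K=1$.} For $g=2$, the inequality $f_{\{1\}}\le h\oF_{\{1\}}$ is equivalent to $p_1h_1\le f_{\{2\}}/(\oF-\oF_{\{1\}})$. The right side is the hazard rate at $x$ of $Z(2)$ given $Z(1)<x$. It is at least $h_2(x)$, because $P(Z(1)<x\mid Z(2)=y)$ decreases in $y$. The same holds with the indices exchanged. So $\Delta(x)=0$ provided $p_1h_1\le h_2$ and $p_2h_2\le h_1$.

For the Pocock test $h_1=h_2$, and both inequalities hold. For the O'Brien--Fleming test and $x\ge0$, we have $p_1=1/2$ and
\[
h_2=\lambda(x)\le h_1=\lambda(x/\sqrt{t_1})/\sqrt{t_1}\le h_2/t_1.
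\]
Both inequalities then hold if $t_1\ge1/2$.

\emph{Cases with $K>1$.} By \eqref{deriv} with $N=\{1\}$, it suffices to show that $p_1h_1>h$ for large $x$. For the O'Brien--Fleming test, $p_1$ is constant, $h_1\sim x/t_1$, and $h\sim x$ by \eqref{haz} below. So it suffices that $p_1>t_1$. For $g=2$ this reads $t_1<1/2$. For $g\ge3$ equally spaced looks, $p_1$ is the probability that a symmetric continuous random walk stays negative for $g-1$ steps. Sparre Andersen's formula (Feller, 1971, Section~XII.7) gives
\[
p_1=\prod_{i=1}^{g-1}\frac{2i-1}{2i}>\prod_{i=1}^{g-1}\frac i{i+1}=\frac1g.
\]

For the Pocock test, two looks with correlation $r$ satisfy $P(Z(m)>x\mid Z(n)=x)=\oP(x\sqrt{(1-r)/(1+r)})$. With equal spacing, the smallest value $a$ of the square root occurs only for the last two looks. So for $g\ge3$ we have $1-p_1=o(\oP(ax))$ and
\[
f(x)=\phi(x)\{g-(2+o(1))\oP(ax)\},\qquad \oF(x)=\oP(x)\Big\{g-\frac{2+o(1)}{1+a^2}\oP(ax)\Big\},
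\]
the second by integrating the first. Thus $1-h/\lambda$ is asymptotic to a positive multiple of $\oP(ax)$. As $h_1=\lambda$, we get $p_1h_1>h$ for large $x$.

\emph{Part 3.} We have $1/U\le\one\{Z(1)\ge x_{u_1}\}/u_1+1/U'$, where $U'$ is formed from looks $2$ and $3$ alone. Because $\oF\ge\oF_{\{2,3\}}$, Part~1 with information fraction $2/3$ gives $E(1/U')\le1$. The first term has mean at most $\oP(\sqrt3x)/\oP(x)$ at $x=x_{u_1}\ge z_\alpha$, and this ratio decreases on $[0,\infty)$. Finally, $\oP(\sqrt3z_{.025})<\oP(3.39)<.00035$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:OF}}

\noindent\emph{Lower bound.}
Take two looks with a fixed $t_1<1/2$. Put $x=x_\alpha$ and $y=x+\eta/x$, where $\eta>0$. Then
\[
\Psi_{\{1\}}(x,y)-1=\frac{\oF_{\{1\}}(x)}{\oF(x)}\left[1-\frac{\oF(x)}{\oF(y)}P(M\ge y\mid Z(1)\ge x)\right].
\]
As $\alpha\to0$ we have $\oF(x)\sim\oP(x)$ and $\oF(x)/\oF(y)\to e^\eta$. Given $Z(1)\ge x$, the event $Z(1)\ge y$ has limiting probability $e^{-\eta/t_1}$. Given $x\le Z(1)<y$, the event $Z(2)\ge y$ has limiting probability $1/2$. So the bracket tends to $1-e^\eta(1+e^{-\eta/t_1})/2$, which is positive for small $\eta$. The factor in front is $\alpha^{1/t_1-1+o(1)}$. Letting $t_1\uparrow1/2$ gives $K^*(\alpha)-1\ge\alpha^{1+o(1)}$.

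\medskip
\noindent\emph{Upper bound.}
We show that there is an absolute constant $x_0$ such that, for every schedule and every $N$,
\begin{equation}\label{goal}
f_N(x)-h(x)\oF_N(x)\le2e^{x-x^2}\quad\mbox{for }x\ge x_0.
\end{equation}
Since $\oF\ge\oP$ and $x_\alpha\ge z_\alpha$, Theorem~\ref{thm:crit} then gives, for small $\alpha$,
\[
K^*(\alpha)-1\le\int_{z_\alpha}^\infty\frac{2e^{x-x^2}}{\oP(x)}\,dx=\alpha^{1+o(1)}.
\]

Let $x>2$ and let $\tau$ be the first time that $S$ reaches $x$. Its density is $\ell_x(s)=x(2\pi s^3)^{-1/2}e^{-x^2/(2s)}$. Put $\xi=x/\tau-1/x$, which is $-\partial_x\log\ell_x(s)$ at $s=\tau$ and is positive on $\{\tau\le1\}$. Let $\Gamma_x$ be the event that $\{n:S(t_n)\ge x\}$ belongs to a fixed family of nonempty sets. By the strong Markov property, $P(\Gamma_x\mid\tau=s)$ does not depend on $x$, and it vanishes for $s>1$. Differentiating under the integral sign gives
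\begin{equation}\label{score}
-\frac d{dx}P(\Gamma_x)=E(\xi;\Gamma_x).
\end{equation}

Let $N$ be nonempty and put $m=\max_{n\in N}t_n$. The event $\{M_N\ge x\}$ has probability at least $\oP(x/\sqrt m)$. It is contained in $\{\tau\le m\}$, on which $\xi\ge x/m-1/x$. Differentiating $P(\tau\le m)=2\oP(x/\sqrt m)$ gives $E(\xi;\tau\le m)=2\phi(x/\sqrt m)/\sqrt m$. Since $\phi(y)\le(y+1/y)\oP(y)$ for $y>0$,
\[
E(\xi-x/m+1/x;\ \tau\le m)\le(4/x)\oP(x/\sqrt m).
\]
Combining these facts, and using \eqref{score} with $\Gamma_x=\{M\ge x\}$, we obtain
\begin{equation}\label{haz}
E(\xi\mid M_N\ge x)\le\frac xm+\frac3x,\qquad x-\frac1x\le h(x)\le x+\frac3x.
\end{equation}
The left side of \eqref{goal} is zero if $N$ or $N^c$ is empty. For other $N$, put $m_1=x/(2x-2)$ and consider three cases.

\medskip
\noindent\emph{Case 1: $m\le m_1$.} By \eqref{score},
\[
f_N\le-\oF_N'=E(\xi;M_N\ge x)\le E(\xi;\tau\le m_1)=\frac{2\phi(x/\sqrt{m_1})}{\sqrt{m_1}}\le2e^{x-x^2}.
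\]

\noindent\emph{Case 2: $m_1\le m\le1-x^{-2}$.} The last look is not in $N$. With derivatives taken at $y=x$, \eqref{score} gives
\begin{align*}
f_N&\le-\partial_yP(M_N\ge y,\ S(1)<x)\\
&=E(\xi;\ M_N\ge x>S(1))+\partial_yP(M_N\ge x,\ S(1)<y).
\end{align*}
Condition on the path up to the first look in $N$ at which $S\ge x$. This determines $\xi$. The conditional probability of $S(1)<x$ is at most $1/2$, and the conditional density of $S(1)$ is at most $\{2\pi(1-m)\}^{-1/2}$. By \eqref{haz},
\[
\frac{f_N}{\oF_N}-h\le\frac x{2m}-x+\frac5{2x}+\frac1{\sqrt{2\pi(1-m)}}.
\]
The right side is convex in $m$. At $m=m_1$ it is $-1+\pi^{-1/2}+o(1)$, and at $m=1-x^{-2}$ it is $\{(2\pi)^{-1/2}-1/2\}x+o(1)$. So for large $x$ it is negative on the whole range.

\medskip
\noindent\emph{Case 3: $m\ge1-x^{-2}$.} Let $\Gamma=\{M_N<x\le M_{N^c}\}$ and
\[
\delta=\lim_{\eps\downarrow0}\eps^{-1}P(x\le M_N<x+\eps,\ M_{N^c}\ge x).
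\]
By \eqref{score}, $f_{N^c}-\delta=E(\xi;\Gamma)\ge(x-1/x)P(\Gamma)$. Hence, by \eqref{haz},
\begin{equation}\label{late}
f_N-h\oF_N=hP(\Gamma)-f_{N^c}\le(4/x)P(\Gamma)-\delta.
\end{equation}
It remains to bound $\delta$ below by a constant multiple of $P(\Gamma)$.

Let $G$ be the distribution function of the maximum of a nondegenerate Gaussian vector whose variances are at most $1$. That maximum is a $1$-Lipschitz function of a standard Gaussian vector. So the Gaussian isoperimetric inequality (Borell, 1975) gives $\Phi^{-1}(G(x+\eps))\ge\Phi^{-1}(G(x))+\eps$. As $\phi/\Phi$ is decreasing,
\begin{equation}\label{iso}
G(x)\le\Phi(2)\quad\mbox{implies}\quad\liminf_{\eps\downarrow0}\frac{G(x+\eps)-G(x)}\eps\ge\phi(2)G(x).
\end{equation}
We apply this twice.

Let $\Gamma_1$ be the part of $\Gamma$ on which $S\ge x$ at some look in $N^c$ before time $m$. Condition on the path up to the first such look, and keep only those paths that are below $x$ at the earlier looks in $N$. Let $G$ be the conditional distribution function of the maximum over the later looks in $N$. Then $G(x)\le1/2$, so \eqref{iso} and Fatou's lemma give $\delta\ge\phi(2)P(\Gamma_1)$.

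If $m=1$, then $\Gamma=\Gamma_1$. If $m<1$, let $\Gamma_2=\{M_N<x\le S(1)\}$. On $\Gamma\setminus\Gamma_1$ the first look with $S\ge x$ comes after time $m$, and from there $S(1)\ge x$ has conditional probability at least $1/2$. So $P(\Gamma\setminus\Gamma_1)\le2P(\Gamma_2)$. Given $S(1)=z\ge x$, the variable $S(m)$ is $N(mz,m(1-m))$, and hence
\[
P(M_N<x\mid S(1)=z)\le\Phi\big(x\sqrt{(1-m)/m}\big)\le\Phi(m^{-1/2})\le\Phi(2).
\]
Since the last look is in $N^c$, \eqref{iso} and Fatou's lemma give $\delta\ge\phi(2)P(\Gamma_2)$.

Altogether $P(\Gamma)\le3\delta/\phi(2)$, so \eqref{late} is nonpositive once $x\ge12/\phi(2)$. This proves \eqref{goal}. The statement about error rates follows from Corollary~\ref{cor}. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bartroff, J. (2018). Multiple hypothesis tests controlling generalized error rates for sequential data. \emph{Statist. Sinica} 28, 363--398. arXiv:1406.5933.
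\item Bartroff, J. and Song, J. (2020). Sequential tests of multiple hypotheses controlling false discovery and nondiscovery rates. \emph{Sequential Anal.} 39, 65--91. arXiv:1311.3350.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2, 963--992.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item de Heide, R. (2026). Dynamic $e$-closure for online hypotheses with any-time-valid evidence: closure principles and projective mergers. arXiv:2608.09927.
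\item \emph{E-processes in a common filtration: a dependence structure for merging p-values} (2026). arXiv:2612.26661.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Guo, W., He, L., and Sarkar, S. K. (2014). Further results on controlling the false discovery proportion. \emph{Ann. Statist.} 42, 1070--1101.
\item Hankin, M. and Bartroff, J. (2024). Sequential FDR and pFDR control under arbitrary dependence, with application to pharmacovigilance database monitoring. arXiv:2406.01218.
\item Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.
\item Holley, R. (1974). Remarks on the FKG inequalities. \emph{Comm. Math. Phys.} 36, 227--231.
\item Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. \emph{J. Multivariate Anal.} 10, 467--498.
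\item Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33, 1138--1154.
\item O'Brien, P. C. and Fleming, T. R. (1979). A multiple testing procedure for clinical trials. \emph{Biometrics} 35, 549--556.
\item Pocock, S. J. (1977). Group sequential methods in the design and analysis of clinical trials. \emph{Biometrika} 64, 191--199.
\item Romano, J. P. and Shaikh, A. M. (2006). Stepup procedures for control of generalizations of the familywise error rate. \emph{Ann. Statist.} 34, 1850--1873.
\item Sarkar, S. K. (1998). Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. \emph{Ann. Statist.} 26, 494--504.
\item Sarkar, S. K. (2008). Generalizing Simes' test and Hochberg's stepup procedure. \emph{Ann. Statist.} 36, 337--363.
\item Sarkar, S. K., Chen, A., He, L., and Guo, W. (2019). Group sequential BH and its adaptive versions controlling the FDR. \emph{J. Statist. Plann. Inference} 199, 219--235.
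\item Tamhane, A. C., Xi, D., and Gou, J. (2021). Group sequential Holm and Hochberg procedures. \emph{Stat. Med.} 40, 5333--5350.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. Roy. Statist. Soc. B} 84, 822--852.
\end{list}

\end{document}
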